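# On the Price of Embedding a Dissimilarity Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification when a dissimilarity function is trusted only up to an order-preserving transformation. Suppose that some Euclidean embedding with the same order of distances separates the classes with margin $\gamma$. The usual practice is to turn the dissimilarities into a kernel first and to use the labels afterwards. We show that every such method loses a power of the margin, even with unlimited unlabeled data and computation. If the embedding may violate the order by any fixed positive stress, measured in units of $\gamma^2$, the margin is squared; for small stress this is tight up to logarithms. If the order is exact, the best guaranteed margin is at most $\gamma^{1+1/\sqrt2-o(1)}$. If the transformation has bounded slope, it is $\Theta(\gamma^{3/2})$. In contrast, a semidefinite program that chooses the transformation from the labels learns from $O(\gamma^{-2})$ examples.

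## 1. Introduction

Many objects are easier to compare than to describe by features. The numbers that a comparison produces, however, often have no natural scale. An edit cost or a human rating may correctly say which of two pairs is closer and still be unreliable about how much closer.

Most methods for such data first construct a Euclidean representation. Examples are nonmetric scaling and ordinal embedding (Kruskal, 1964; Agarwal et al., 2007), pseudo-Euclidean and prototype representations (Pekalska et al., 2002), and kernels computed from comparisons (Kleindessner & von Luxburg, 2017). The labels enter only when a linear classifier is trained. We call such representations *label-free*.

Balcan and Blum (2006) initiated a theory of when a similarity function permits learning. If the values of a kernel with margin $\gamma$ are known, label-free features retain margin $\Omega(\gamma)$ (Balcan et al., 2006). Using the kernel as a similarity function squares the margin (Srebro, 2007), but this is a defect of one particular construction, since the kernel itself loses nothing.

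Wang, Yang and Feng (2007) brought invariance under order-preserving transformations into this theory. They gave invariant sufficient conditions for learning, and their boosting algorithm compared well with methods that fix a representation. Kar and Jain (2011) reported further gains from learning a transfer function. These findings raise a basic question. Does order invariance require a different way of learning, or could one well-designed kernel do the work of all the transformations at once?

In this paper we prove that no such kernel exists, and we quantify the loss. Suppose that an unknown kernel $K$ has margin $\gamma$. Our worst-case bounds are as follows, where tildes hide logarithmic factors.

| Relation of $K$ to the dissimilarity $d$ | Best label-free margin | Labels needed by a label-free kernel method (squared loss) |
|---|---|---|
| Decreasing function with bounded slope | $\Theta(\gamma^{3/2})$ | $\Omega(\gamma^{-3})$ |
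| Arbitrary decreasing function | between $\tilde\Omega(\gamma^2)$ and $\gamma^{1+1/\sqrt2-o(1)}$ | at least $\gamma^{-(2+\sqrt2)+o(1)}$ |
| Decreasing function up to small stress | $\tilde\Theta(\gamma^2)$ | $\tilde\Omega(\gamma^{-4})$ |

In all three cases $O(\gamma^{-2})$ examples suffice if the transformation is learned together with the classifier.

Limits of fixed embeddings are known for general concept classes (Ben-David et al., 2002; Forster et al., 2003; Kamath et al., 2020). Balcan et al. (2008b) used them to separate kernels from indefinite similarity functions. We use the same orthogonality argument. The new difficulty is that each of our many orthogonal problems must have a large-margin *Euclidean* embedding, and all these embeddings must share *one order* of distances. Existing results on ordinal embedding concern recovery in fixed dimension (Arias-Castro, 2017) or the dimension needed to preserve comparisons (Chatziafratis & Indyk, 2023). Our lower bounds allow any dimension and do not require the representation to preserve any comparison.

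Section 2 contains the theory. Section 3 gives the algorithm, and Section 4 concludes.

## 2. Theory

### 2.1. Notations

The instance space $X$ is finite; none of our positive results depends on its size. A dissimilarity is a symmetric nonnegative function $d$ on $X\times X$. A learning problem is a distribution on $X\times\{-1,1\}$ whose marginal $\mu$ has full support. We write $\langle f,g\rangle=E_\mu fg$ and use $I$ for indicators. The letters $c,C$ denote positive absolute constants, and $0<\gamma\le1$.

A *kernel* is a positive semidefinite (PSD) matrix $K$ on $X$ with $K(x,x)\le1$. Equivalently, it is the Gram matrix of a map $\psi$ into the unit ball of a Hilbert space. It acts by $(Kf)(x)=E_{x'}K(x,x')f(x')$, and this operator has trace at most 1.

Let $\|f\|_K$ be the least norm of a vector $w$ with $f(x)=w\cdot\psi(x)$ for all $x$. Then $\|f\|_K\le a$ if and only if $a^2K\succeq ff^\top$. In particular,

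$$\langle f,v\rangle^2\le\|f\|_K^2\,\langle v,Kv\rangle .\tag{1}$$

The hinge loss is $\mathcal L(f)=E(1-yf(x))_+$. A kernel is *$(\varepsilon,\gamma)$-good* if $\mathcal L(f)\le\varepsilon$ for some $f$ with $\|f\|_K\le1/\gamma$. For $\varepsilon=0$ this means separation with hard margin $\gamma$.

Our lower bounds use $X=\mathbb F_2^n$ with the uniform marginal. There we identify a function $F$ on $X$ with the matrix $F(x+x')$. This matrix is PSD exactly when $F$ is a nonnegative combination of the parities $\chi_\xi(x)=(-1)^{\xi\cdot x}$. To order $\mathbb F_2^n$, we read vectors as binary integers with the first coordinate most significant.

### 2.2. Ordinal Goodness and the Main Result

We begin with an order-invariant form of the large margin assumption.

**Definition 1** *A dissimilarity $d$ is ordinally $(\varepsilon,\gamma,\sigma)$-good for a problem if there are an $(\varepsilon,\gamma)$-good kernel $K$ and a nonincreasing $\varphi:[0,\infty)\to[-1,1]$ such that*

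$$E_{x,x'\sim\mu}\,|K(x,x')-\varphi(d(x,x'))|\le\sigma\gamma^2 .$$

*It is smoothly $(\varepsilon,\gamma)$-good if $d\le1$ and this holds with $\sigma=0$ and a 2-Lipschitz $\varphi$.*

Ordinal goodness depends only on the order of the values of $d$. For $\sigma=0$ it says that $K=\varphi\circ d$. We call $\sigma$ the *stress*, by analogy with Kruskal (1964). The unit $\gamma^2$ is the natural one: at $\sigma=1$ every deterministic labeling $y$ qualifies, through $K=\gamma^2yy^\top$ and $\varphi=0$.

**Definition 2** *Let $\Gamma_\sigma(\gamma)$ be the supremum of the numbers $\gamma^*$ with the following property. For every $(X,\mu,d)$, a single kernel is $(1/2,\gamma^*)$-good for all problems with marginal $\mu$ for which $d$ is ordinally $(0,\gamma,\sigma)$-good. Define $\Gamma_{\rm sm}(\gamma)$ likewise for smooth $(0,\gamma)$-goodness.*

The single kernel may depend on $X,\mu,d$ and $\gamma$ in any way. It thus covers every label-free representation, scaled to the unit ball.

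**Theorem 3** *As $\gamma\to0$, the following hold.*

1. *For every fixed $0<\sigma\le1/16$,*
$$\frac{c\,\gamma^2}{\log(1/\gamma)}\le\Gamma_\sigma(\gamma)\le\frac C\sigma\,\gamma^2\log(1/\gamma).$$
2. *For exact orders,*
$$\frac{c\,\gamma^2}{\log(1/\gamma)}\le\Gamma_0(\gamma)\le\gamma^{1+1/\sqrt2-o(1)}.$$
3. *For transformations of bounded slope,*
$$c\,\gamma^{3/2}\le\Gamma_{\rm sm}(\gamma)\le C\gamma^{3/2}.$$

Section 2.3 proves the right-hand inequalities and Section 2.4 the left-hand ones.

### 2.3. Limits of Label-Free Kernels

The first lemma is standard (Forster et al., 2003; Kamath et al., 2020). A *label-free kernel method* with $m$ labeled examples outputs a function in the span of $1,K(x_1,\cdot),\dots,K(x_m,\cdot)$. The kernel $K$ may be random and may depend on all the instances, but not on the labels.

**Lemma 4** *Let $y_1,\dots,y_N:X\to\{-1,1\}$ be orthogonal labelings.*

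1. *If one kernel is $(1/2,\gamma^*)$-good for all of them, then $\gamma^*\le2/\sqrt N$.*
2. *Every label-free kernel method has expected squared loss at least $1-(m+1)/N$ on one of them.*

Proof: If $f_i$ has hinge loss at most $1/2$ for $y_i$, then $\langle f_i,y_i\rangle\ge1/2$. By (1), $\langle y_i,Ky_i\rangle\ge(\gamma^*)^2/4$. These numbers sum to at most the trace of $K$, which gives the first claim.

For the second, the law of the span does not depend on $i$. The squared norms of the projections of the $y_i$ onto the span sum to at most $m+1$. Average over $i$. □

It remains to find one dissimilarity that is good for many parities. We first give a way to make many PSD matrices monotone in a common order at a small cost in their diagonals.

Partition $\mathbb F_2^n$ into *cells* $C_1=\{0\},C_2,\dots$, listed in increasing order. Each cell is a dyadic interval, that is, the set of vectors with a given prefix. A pair $(x,x')$ has *type* $s$ if $x+x'\in C_s$. Fix a symmetric function $\pi$ on pairs, the *profile*, with $\pi(x,x)=1$.

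A symmetric matrix $F$ is *aligned* if on the pairs of each type it is a nonnegative multiple of $\pi$. The multiple may depend on the type. The *cost* of $F$ is $\sum_sa_s$, where $a_s$ is the maximum of $|F|$ on type $s$.

**Lemma 5** *Let $d$ order the pairs by increasing type and, within a type, by decreasing $\pi$. Let $F$ be aligned with cost at most $V>0$, and put $Z=2V(n+3)$. Then there is a matrix $B\succeq2V\,\mathbf 1\mathbf 1^\top$ such that $F+B$ is a nonincreasing function of $d$ with values in $[0,Z]$.*

*In particular, if $F$ is PSD, then $K_F=(F+B)/Z$ is a kernel of the form $\varphi\circ d$ with $\varphi$ nonincreasing, and*

$$K_F\succeq(F+2V\,\mathbf 1\mathbf 1^\top)/Z.\tag{2}$$

Proof: Let $S$ equal $a_s+2\sum_{s'>s}a_{s'}$ on $C_s$. On type $s$,

$$2\sum_{s'>s}a_{s'}\le F+S\le2\sum_{s'\ge s}a_{s'} .$$

So $F+S$ does not increase from one type to the next. Within a type it is a nondecreasing function of $\pi$. Hence it is a nonincreasing function of $d$ with values in $[0,2V]$.

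The staircase $S$ need not be PSD. To correct this, put

$$U(g)=\sum_{j=0}^nI[g<2^j].$$

This function is nonincreasing and at most $n+1$. It is constant on each cell, since a dyadic interval not containing 0 lies in some $[2^j,2^{j+1})$.

Each set $[0,2^j)$ is a subgroup. Its indicator has nonnegative Fourier coefficients, and the indicator of any of its cosets has the same coefficients up to sign. The binary expansion of $b\in[1,2^n]$ writes $[0,b)$ as a disjoint union of cosets of these subgroups, using each subgroup at most once. Therefore $U+I[\,\cdot<b]$ is PSD for every $b$.

Finally, $S$ is nonnegative, nonincreasing and at most $2V$. It is thus a nonnegative combination of the functions $I[\,\cdot<b]$ with total weight at most $2V$. It follows that $S+2VU$ is PSD. Take $B=S+2VU+2V$. □

For a finite family of PSD matrices $F$, one may also require $d$ to be a Euclidean distance and every $\varphi$ to be strictly decreasing. Raise the diagonals of the $K_F$ to 1, let $\bar K$ be their average, and use $d=(2-2\bar K)^{1/2}$ and the kernels $(K_F+\bar K)/2$. All the $K_F$ are monotone in one order, so they are tied wherever $\bar K$ is. This change costs a factor $\sqrt2$ in the margin.

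We next describe an **extension step**, from which all three lower bounds are built. Suppose that $G=\mathbb F_2^{R+L}$ is partitioned into sets $\Sigma_u$ of size $2^R$, indexed by $u\in\mathbb F_2^L$. Let $E_u$ be the average of $\chi_\xi$ over $\xi\in\Sigma_u$. Then $E_u(0)=1$ and

$$E_u\succeq2^{-R}\chi_\xi\chi_\xi^\top\qquad(\xi\in\Sigma_u).\tag{3}$$

Choose $\ell\ge1$, with $\ell\le L$ unless $L=0$, and any map $Q:G\to\mathbb F_2^\ell$. Regard $\mathbb F_2^L$ as a field containing $\mathbb F_2^\ell$ as a linear subspace. Let $M_u:\mathbb F_2^\ell\to\mathbb F_2^L$ be multiplication by $u$, or the zero map if $L=0$. For $p\ne0$ and any $q$, exactly one $u$ satisfies $M_up=q$.

In $G'=\mathbb F_2^\ell\times\mathbb F_2^L\times G$ define, for $v\in\mathbb F_2^\ell$,

$$\Sigma_{(u,v)}=\{(v+Q(\xi)+M_u^\top z,\ z,\ \xi):\ z\in\mathbb F_2^L,\ \xi\in\Sigma_u\}.$$

These sets partition $G'$, since $\xi$ determines $u$ and the other coordinates then determine $v$. The new parameters are $(R+L,\ L+\ell)$. Averaging over $z$ gives

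$$E_{(u,v)}(p,q,g)=(-1)^{v\cdot p}\,I[q=M_up]\,h_u(p,g),\tag{4}$$

where

$$h_u(p,g)=2^{-R}\sum_{\xi\in\Sigma_u}(-1)^{Q(\xi)\cdot p+\xi\cdot g},\qquad h_u(0,g)=E_u(g).$$

The purpose of the step is that, for $p\ne0$, different values of $u$ occupy different prefixes $(p,q)$. The pairs with a given prefix can therefore be ordered to suit a single $u$.

**Theorem 6** *For every $0<\sigma<1$ and all sufficiently small $\gamma$, some dissimilarity is ordinally $(0,\gamma,\sigma)$-good for at least $c\,\sigma^2\gamma^{-4}/\log^2(1/\gamma)$ parities.*

Proof: Let $\ell=\lceil\log_2(1/\sigma)\rceil$ and $L\ge\ell$. Apply the extension step with $R=0$, $\Sigma_u=\{u\}$ and $Q=0$. Then $n=\ell+2L$ and

$$E_{(u,0)}(p,q,g)=I[q=M_up]\,\chi_u(g).$$

Let $F_u$ be this function with its values at $p=0$ replaced by zero.

As cells take the sets with a fixed prefix $(p,q)\ne(0,0)$ and the remaining singletons. For $p\ne0$ let $\pi(p,q,g)=\chi_u(g)$, where $M_up=q$. On the other nonzero vectors let $\pi=0$. Every $F_u$ is then aligned with cost at most $V=2^\ell$.

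Take $d$, $B_u$ and $Z=2^{\ell+1}(n+3)$ from Lemma 5, and set

$$K_u=\frac{E_{(u,0)}+B_u}{Z+1},\qquad\varphi_u\circ d=\frac{F_u+B_u}{Z+1},\qquad\gamma_L^2=\frac{2^{-L}}{Z+1}.$$

The matrix $K_u$ is a kernel. By (3) it is $(0,\gamma_L)$-good for each of the $2^L$ parities indexed by $\Sigma_{(u,0)}$. It differs from $\varphi_u\circ d$ only on the prefix $(0,0)$, so

$$E|K_u-\varphi_u\circ d|=\frac{2^{-\ell-L}}{Z+1}\le\sigma\gamma_L^2 .$$

Thus $d$ is ordinally $(0,\gamma_L,\sigma)$-good for $4^L$ parities. Multiplying $K_u$ and $\varphi_u$ by $\gamma^2/\gamma_L^2$ extends this to every $\gamma\le\gamma_L$.

Choose the largest $L$ with $\gamma_L\ge\gamma$. For small $\gamma$ we have $\ell\le L\le2\log_2(1/\gamma)$. The inequality $\gamma_{L+1}<\gamma$ then gives $2^{-L}\le C\sigma^{-1}\gamma^2\log(1/\gamma)$. □

All the stress in this example falls on the closest pairs, those with prefix $(0,0)$. To remove it we must solve the same problem again among these pairs. We do so recursively, choosing $Q$ to make $h_u$ uniformly small. The coordinates spent on prefixes in one round then help to make $h_u$ smaller in the next.

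**Theorem 7** *For every $\delta>0$ and all sufficiently small $\gamma$, there is a dissimilarity on some $\mathbb F_2^n$ with*

$$2^n\ge\gamma^{-(2+\sqrt2)+\delta}$$

*that is ordinally $(0,\gamma,0)$-good for all $2^n$ parities.*

Proof: Fix $T$, and let $k$ be a positive integer. Start from $(R_0,L_0)=(2^Tk,0)$ and apply the extension step $T$ times, each time with $\ell=R/2$. Thus

$$R_{t+1}=R_t+L_t,\qquad L_{t+1}=L_t+R_t/2 .$$

Both $R_t$ and $L_t$ are integer multiples of $2^{T-t}k$. Their ratio $\rho_t=L_t/R_t$ satisfies

$$\rho_{t+1}=\frac{\rho_t+1/2}{1+\rho_t}.$$

It takes the values $0,\frac12,\frac23,\frac7{10},\dots$ and increases to $1/\sqrt2$. In particular, $\ell\le L$ at every step after the first. Put $n=R_T+L_T$.

*Choice of $Q$.* At each step choose the values of $Q$ independently and uniformly. For $p\ne0$, $h_u(p,g)$ is an average of $2^R=4^\ell$ independent uniform signs. By Hoeffding's inequality, the bound

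$$|h_u(p,g)|\le2\sqrt n\;2^{-\ell}\tag{5}$$

fails with probability at most $2e^{-2n}$. There are fewer than $2^n$ triples $(u,p,g)$ with $p\ne0$. We may therefore fix $Q$ so that (5) holds for all of them.

*Induction.* We construct, after $t$ steps, one system of cells, one profile, and aligned functions $F_u\succeq E_u$ of cost at most $V_t$, where

$$V_0=1,\qquad V_{t+1}=2V_t+4\sqrt n .$$

For $t=0$ use singleton cells and $F=E=\pi=I[g=0]$. For the inductive step, define

$$F_{(u,v)}=E_{(u,v)}+E_{(u,0)}+2\,I[p=0,q=0]\,(F_u-E_u)(g).$$

The last term is a tensor product of PSD matrices, so $F_{(u,v)}\succeq E_{(u,v)}$.

On the prefix $(0,0)$ keep the old cells and profile. Make every other prefix $(p,q)$ a single cell. If $p\ne0$, give it the profile $h_u(p,g)$, where $M_up=q$. If $p=0$, give it the profile zero. By (4),

$$F_{(u,v)}(p,q,g)=\begin{cases}2F_u(g)&\text{if }(p,q)=(0,0),\\ \big(1+(-1)^{v\cdot p}\big)\,h_u(p,g)&\text{if }p\ne0,\ q=M_up,\\ 0&\text{otherwise.}\end{cases}$$

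This function is aligned. The old cells contribute at most $2V_t$ to its cost. It is nonzero on fewer than $2^\ell$ new cells, and by (5) each contributes at most $4\sqrt n\,2^{-\ell}$. This completes the induction.

*Conclusion.* We have $V_T\le5\cdot2^T\sqrt n$. By Lemma 5 and (3), one dissimilarity is ordinally $(0,\gamma_k,0)$-good for every parity, where

$$\gamma_k^{-2}=10\cdot2^T\sqrt n\,(n+3)\,2^{R_T}.$$

For fixed $T$, the number $R_T$ is proportional to $k$, and $n=(1+\rho_T)R_T$. The largest $k$ with $\gamma_k\ge\gamma$ therefore gives $2^n=\gamma^{-2(1+\rho_T)+o(1)}$. Choose $T$ with $2\rho_T>\sqrt2-\delta$. □

A polynomial loss remains even if the squared distances are known up to a mild distortion.

**Theorem 8** *For all sufficiently small $\gamma$, some squared Euclidean distance is smoothly $(0,\gamma)$-good for at least $c\gamma^{-3}$ parities. On the range of $d$, the slopes of the transformations lie in $[-3/2,-1/2]$.*

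Proof: Apply the extension step once, with $L=0$, $R=2\ell$ and $Q(\xi_1,\xi_2)=\xi_1\xi_2$, the product in the field of order $2^\ell$. This is the classical bent function construction (McFarland, 1973). Write $\theta=2^{-\ell}$. For $p\ne0$ the bilinear form $(\xi_1\xi_2)\cdot p$ is nondegenerate, so summing over $\xi_2$ first gives $h(p,g)=\pm\theta$. Also $h(0,g)=I[g=0]$, and the new functions are $E_v=(-1)^{v\cdot p}h$.

Reading $p$ as an integer, let

$$b(p)=1-\theta p=\theta+\sum_{j=1}^\ell2^{-j}I[p_j=0].$$

This function is PSD. Put

$$D=8b+2E_0,\qquad d=(10-D)/11,\qquad K_v=(D+E_v)/11 .$$

Since $D$ is PSD with diagonal 10, $d$ is a squared Euclidean distance. Each $K_v$ is a kernel.

The values of $D$, in decreasing order, are $10$, $8$, and $8-8\theta p\pm2\theta$ for $p=1,\dots,2^\ell-1$. So $d\le1$, and the successive gaps are $2,6\theta,4\theta,4\theta,\dots$. On each level set of $D$ the function $E_v$ is constant, with values $1,0,\pm\theta,\pm\theta,\dots$. It therefore changes by at most half of each gap. Linear interpolation gives $K_v=\varphi_v\circ d$ with the stated slopes.

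By (3), each of the $2^{3\ell}$ parities has margin at least $2^{-\ell}/\sqrt{11}$ under some $K_v$. Take the largest $\ell$ for which this is at least $\gamma$. □

Theorems 6–8 and Lemma 4 give the right-hand inequalities of Theorem 3, and also the label bounds in the introduction.

### 2.4. Constructing Label-Free Kernels

We now match Theorem 6 with an explicit kernel that depends only on ranks. The first step of the proof is the regularization argument of Srebro (2007) and Balcan et al. (2008a).

**Theorem 9** *Given $(X,\mu,d)$, $\gamma$ and $0<\eta<1$, put $J=\lceil2\log_2(1/(\eta\gamma))\rceil$. There is one kernel that is*

$$\Big(\varepsilon+2\eta+\frac{\sigma}{2\eta},\ \ \frac{2\eta\gamma^2}{J+1}\Big)\text{-good}$$

*for every problem with marginal $\mu$ for which $d$ is ordinally $(\varepsilon,\gamma,\sigma)$-good.*

Proof: Define the rank $r(x,x')\in[0,1)$ as the probability that a random pair has dissimilarity less than $d(x,x')$. For each dyadic interval $A\subseteq[0,1)$ of length at least $2^{-J}$, let $T_A(x,x')=I[r(x,x')\in A]$. Let $K^*$ be the kernel of the feature map

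$$\psi(x)=(J+1)^{-1/2}\,\big(T_A(x,\cdot)\big)_A\in\bigoplus_AL^2(\mu).$$

Each rank lies in $J+1$ intervals, so $\|\psi(x)\|=1$.

Let $K,\varphi$ be as in Definition 1. The minimizer $f$ of $\mathcal L(f)+\eta\gamma^2\|f\|_K^2$ has $\mathcal L(f)\le\varepsilon+\eta$. The hinge loss has slopes in $[-1,0]$, so the first-order condition gives

$$f=\frac{Kh}{2\eta\gamma^2}\quad\text{for some }h\text{ with }|h|\le1 .$$

Within each interval of length $2^{-J}$, replace $\varphi(d)$ by its value at the largest dissimilarity whose rank lies in that interval. Call the resulting matrix $\Phi$. The other dissimilarities in the interval have total probability less than $2^{-J}$, and the oscillations of $\varphi$ over all intervals sum to at most 2. Hence

$$E|K-\Phi|\le\sigma\gamma^2+2^{1-J}\le(\sigma+2\eta^2)\gamma^2 .$$

So $\tilde f=\Phi h/(2\eta\gamma^2)$ satisfies $E|f-\tilde f|\le\sigma/(2\eta)+\eta$, and it has the required hinge loss.

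As a function of the rank, $\Phi$ is nonincreasing with values in $[-1,1]$. It is thus a convex combination of steps from $1$ to $-1$ located at multiples of $2^{-J}$, including the two constant steps. Each step is a signed sum of $J+1$ of the matrices $T_A$. Applied to $h$, it is represented by a weight vector with $J+1$ nonzero components, each equal to $\pm(J+1)^{1/2}h$. Therefore $\|\Phi h\|_{K^*}\le J+1$. □

For transformations of bounded slope, squaring the margin can be avoided. A single kernel satisfies $\sum_i\langle v_i,Kv_i\rangle\le1$ for orthonormal $v_i$. The next lemma bounds this sum when each vector may choose its own transformation.

**Lemma 10** *Let $d\le1$. Let $K_i=\varphi_i\circ d$ be kernels with 2-Lipschitz $\varphi_i$, and let $v_1,\dots,v_N$ be orthonormal. Then*

$$\sum_{i=1}^N\langle v_i,K_iv_i\rangle\le CN^{1/3}.$$

Proof: The sum is the trace of the matrix $A_{ij}=\langle v_j,K_iv_j\rangle$. This matrix is nonnegative with row sums at most 1. Hence its eigenvalues satisfy $|\lambda_j|\le1$, and its Frobenius norm is at most $\sqrt N$.

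We next bound its singular values $s_1\ge s_2\ge\cdots$. The entry $A_{ij}$ is the inner product of $K_i$ with $v_j\otimes v_j$ in $L^2(\mu\times\mu)$, and the functions $v_j\otimes v_j$ are orthonormal. Approximate each $\varphi_i$ within $1/k$ by a function that is constant on $k$ equal subintervals of $[0,1]$. This replaces $A$ by a matrix of rank at most $k$. By Bessel's inequality, the squared Frobenius error is at most $N/k^2$. Consequently

$$k\,s_{2k}^2\le\sum_{j>k}s_j^2\le N/k^2 .$$

Together with $s_1\le\sqrt N$, this gives $s_j\le6\sqrt N\,j^{-3/2}$ for all $j$.

Weyl's (1949) inequality states that $\prod_j(1+|\lambda_j|)\le\prod_j(1+s_j)$ for every square matrix. Since $t\le\log_2(1+t)$ on $[0,1]$,

$$\operatorname{tr}A\le\sum_j\log_2(1+|\lambda_j|)\le\int_0^\infty\log_2\!\big(1+6\sqrt N\,t^{-3/2}\big)\,dt=CN^{1/3}.\qquad\square$$

**Theorem 11** *Given $(X,\mu,d)$ with $d\le1$, $\gamma$ and $0<\eta<1$, there is one kernel of rank $O((\eta\gamma)^{-3})$ that is $(\varepsilon+2\eta,\ c\eta\gamma^{3/2})$-good for every problem with marginal $\mu$ for which $d$ is smoothly $(\varepsilon,\gamma)$-good.*

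Proof: Let $\mathcal B$ be the union of the balls $\{f:\|f\|_K\le1\}$ over all kernels $K=\varphi\circ d$ with 2-Lipschitz $\varphi$. This set is compact. We approximate it by the usual greedy procedure.

Given $v_1,\dots,v_{i-1}$, choose $f_i\in\mathcal B$ farthest in $L^2(\mu)$ from their span. Let $\delta_i$ be its distance, $v_i$ its normalized residual, and $K_i$ a kernel witnessing $f_i\in\mathcal B$. If $\delta_i=0$, set this and all later vectors to zero. By (1), $\delta_i^2\le\langle v_i,K_iv_i\rangle$. The $\delta_i$ are nonincreasing, so Lemma 10 gives $\delta_i^2\le Ci^{-2/3}$.

Choose $J$ with $2^{J/3}=\Theta(1/(\eta\gamma))$ and $\delta_{2^J}\le\eta\gamma$. Let $\Pi$ project onto the span of the $v_i$ with $i<2^J$. Define

$$K^\circ=\sum_{j=0}^{J-1}\frac{w_j}{2^j}\sum_{2^j\le i<2^{j+1}}v_iv_i^\top,\qquad w_j=\tfrac19\,2^{(j-J)/6}.$$

Then $E\,K^\circ(x,x)\le\sum_jw_j\le1$. For $f\in\mathcal B$, the squared coefficients of $f$ in block $j$ sum to at most $\delta_{2^j}^2$. Hence

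$$\|\Pi f\|_{K^\circ}^2\le\sum_{j<J}\frac{2^j\delta_{2^j}^2}{w_j}\le C2^{J/3}.$$

Now let $f$ witness smooth goodness, so that $\gamma f\in\mathcal B$. Then $\mathcal L(\Pi f)\le\varepsilon+\eta$ and $\|\Pi f\|_{K^\circ}^2\le C/(\eta\gamma^3)$.

It remains to bound the diagonal. The set $Y=\{x:K^\circ(x,x)\le1/\eta\}$ has measure at least $1-\eta$. Let $K^*$ equal $\eta K^\circ$ on $Y\times Y$ and zero elsewhere. This is a kernel. The function $I_Y\,\Pi f$ has hinge loss at most $\varepsilon+2\eta$ and squared $K^*$-norm at most $C/(\eta^2\gamma^3)$. □

Taking $\eta=1/8$ in Theorem 9 and $\eta=1/4$ in Theorem 11 completes the proof of Theorem 3.

### 2.5. Discussion of the Conditions

Our positive results allow some hinge loss. One might hope to keep a hard margin instead, at a price polynomial in $\gamma$ and $1/\log|X|$. This is impossible, even for exact orders.

**Proposition 12** *For infinitely many $n$ there are a dissimilarity on $\mathbb F_2^n$ and a family of labelings with the following properties. The dissimilarity is ordinally $(0,cn^{-3/4},0)$-good for each labeling. A kernel that is $(0,\gamma^*)$-good for all of them has $\gamma^*\le2^{-c\sqrt n}$.*

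Proof: Let $X=(\mathbb F_2^{k+1})^k$, so that $n=k(k+1)$. For $u\in\mathbb F_2^k$, let $H_u=\{0,(1,u)\}^k$, a subgroup of order $2^k$. Given sign functions $s_u:X\to\{-1,1\}$, define

$$F_u(x,x')=s_u(x)s_u(x')\,I[x+x'\in H_u].$$

This matrix is the sum of $(s_uI_A)(s_uI_A)^\top$ over the cosets $A$ of $H_u$, so it is PSD.

Assign each nonzero vector to a cell according to the position and value of its first nonzero block. The set $H_u\setminus\{0\}$ meets $k$ cells, and no other $H_{u'}$ meets any of these. Let $\pi=F_u$ on the corresponding types, and $\pi=0$ on the remaining off-diagonal types. Every $F_u$ is then aligned with cost $V=k+1$.

For each $u$ and each coset $A$ of $H_u$, label $X$ by the sign of $f=2s_uI_A-1$. We have $|f|\ge1$, and by (2),

$$ff^\top\preceq8F_u+2\,\mathbf 1\mathbf 1^\top\preceq8Z\,K_{F_u}.$$

The margin is thus at least $(8Z)^{-1/2}\ge cn^{-3/4}$.

Let $Y$ be the $2^n\times2^n$ matrix with rows $s_uI_A$, and choose all signs independently and uniformly. Each row and each column has $2^k$ nonzero entries. The matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) bounds the expected spectral norm of an $N\times N$ Rademacher series by $\sqrt{2\nu\ln(2N)}$, where $\nu=\max(\|E\,YY^\top\|,\|E\,Y^\top Y\|)$. Here $\nu=2^k$, so we may fix signs with $\|Y\|\le\sqrt{2^{k+1}(n+1)}$.

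Suppose that a feature map $\psi$ into the unit ball separates all these labelings, with weight vectors $w_{u,A}$ of norm at most $1/\gamma^*$ and zero hinge loss. On $A$ the label is $s_u$. Therefore

$$2^{n+k}\le\sum_{u,A,x}Y_{(u,A),x}\;w_{u,A}\cdot\psi(x)\le\|Y\|\,2^n/\gamma^*.$$

This gives $\gamma^*\le\sqrt{2(n+1)}\,2^{-k/2}$, which proves the claim for large $k$. □

## 3. The Ordinal SVM Algorithm

The losses above come from fixing the representation too early. The order itself carries enough information, as we now verify. The algorithm is an instance of kernel learning by semidefinite programming (Lanckriet et al., 2004), and its analysis follows the Rademacher chaos method of Ying and Campbell (2009).

The input consists of $m\ge2$ labeled examples, $m-1$ unlabeled instances, and a test instance. Number the labeled examples $1,\dots,m$. Insert the test instance at a uniformly random position among $m+1,\dots,2m$.

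The variables are a vector $f\in\mathbb R^{2m}$, a symmetric matrix $K$, and a nonincreasing function $\varphi$ from the observed dissimilarities to $[-1,1]$. Let $\Delta$ be the average of $\gamma^{-2}|K_{ij}-\varphi(d(x_i,x_j))|$ over $i\ne j$. With $\tau=\max(\sqrt\sigma,1/\sqrt m)$, solve

$$\min\ \frac1m\sum_{i\le m}(1-y_if_i)_++\frac{2\Delta}\tau\qquad\text{subject to}\quad K\succeq\gamma^2ff^\top,\quad K_{ii}\le1 .$$

Break ties without reference to the test position, and output the coordinate of $f$ at that position. By the Schur complement this is a semidefinite program of polynomial size. It uses only the order of the dissimilarities.

**Theorem 13** *If $d$ is ordinally $(\varepsilon,\gamma,\sigma)$-good, then the expected hinge loss of the prediction, and hence its probability of error, is at most*

$$\varepsilon+4\sqrt\sigma+\frac{24}{\gamma\sqrt m}.$$

Proof: Let $\mathcal L_1,\mathcal L_2$ be the average hinge losses on the two halves of the sample. Since the test position is random, we must bound $E\,\mathcal L_2(\hat f)$ for the solution $\hat f$. The witnesses in Definition 1 are feasible and have expected objective at most $\varepsilon+2\sigma/\tau$. Hence

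$$E\,\mathcal L_2(\hat f)\le\varepsilon+\frac{2\sigma}\tau+E\sup\Big(\mathcal L_2(f)-\mathcal L_1(f)-\frac{2\Delta}\tau\Big),$$

where the supremum is over the feasible set.

The constraints and $\Delta$ treat the $2m$ instances symmetrically. We may therefore swap examples $i$ and $m+i$ according to independent uniform signs $\zeta_i$. We then apply the contraction inequality with an offset (Meir & Zhang, 2003). It states that $E\sup(a+\sum_i\zeta_i g_i(f_i))\le E\sup(a+\sum_i\zeta_if_i)$ for 1-Lipschitz $g_i$ and any function $a$ of the variables. The last expectation above is thus at most

$$2E\sup\Big(\frac1m\sum_{i\le m}\zeta_if_i-\frac\Delta\tau\Big).\tag{6}$$

Sort the pairs $i<j\le m$ by dissimilarity. Let $S^*$ be the largest absolute value of a partial sum of the products $\zeta_i\zeta_j$ in this order. Summation by parts gives $\sum_{i<j\le m}\zeta_i\zeta_j\varphi(d(x_i,x_j))\le3S^*$. Therefore

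$$\gamma^2\Big(\sum_{i\le m}\zeta_if_i\Big)^2\le\sum_{i,j\le m}\zeta_i\zeta_jK_{ij}\le m+6S^*+4m^2\gamma^2\Delta .$$

Since $2\sqrt\Delta-\Delta/\tau\le\tau$, the quantity (6) is at most

$$\frac{2\sqrt{m+6ES^*}}{\gamma m}+2\tau .$$

To bound $ES^*$, pad the list of products with zeros to a length $2^J\le m^2$. Each partial sum is a sum of dyadic blocks, at most one of each length. Bonami's (1970) inequality states that a polynomial $P$ of degree two in independent signs has $EP^4\le81(EP^2)^2$. A block of length $2^j$ thus has fourth moment at most $81\cdot4^j$. There are $2^{J-j}$ such blocks, so

$$ES^*\le\sum_{j=0}^J\big(2^{J-j}\cdot81\cdot4^j\big)^{1/4}\le19m .$$

The total loss is at most $\varepsilon+2\sigma/\tau+2\tau+22/(\gamma\sqrt m)$, which implies the claim. □

In Theorems 6–8 the good predictor is the parity itself. For these problems we may add the constraints $|f_i|\le1$ without changing the proof, and the squared loss is then at most twice the hinge loss. So for $\sigma\le2^{-10}$ the algorithm reaches squared loss $1/3$ with $O(\gamma^{-2})$ examples. By Lemma 4, every label-free kernel method with that many labels has squared loss $1-o(1)$ on one of the same problems.

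## 4. Conclusion and Discussion

Invariance under order-preserving transformations cannot be built into a fixed kernel without a polynomial loss. With a small positive stress, the best label-free representation squares the margin, up to logarithms. With a transformation of bounded slope, it raises the margin to the power $3/2$. Learning the transformation from the labels avoids the corresponding increase in sample size.

One exponent remains undetermined. For exact orders and unrestricted transformations, we have shown only that it lies between $1+1/\sqrt2$ and $2$.

Our lower bounds are worst-case statements about margin and squared loss. They do not bound the zero-one error of every kernel method; Kamath et al. (2020) explain why bounds of that kind are much harder to obtain. It would also be useful to know which dissimilarities used in practice admit a label-free kernel with only a logarithmic loss.
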